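\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}

\title{Dense Associative Memory with arbitrarily distributed patterns:\\ an entropic analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dense associative memories of order $P\ge3$ when the entries of a pattern are neither unbiased nor independent, and we prove that extensive entropy is enough for superlinear storage. Let $K=\gamma N^{P-1}$ independent patterns be drawn from arbitrary laws on $\{-1,+1\}^N$ with min-entropy proportional to $N$. We construct an explicit Hamiltonian of order $P$ in which, for small $\gamma$, every pattern lies in its own energy well with an extensive barrier. With one scalar gain matched to the noise level, a single update takes a cue with any fixed rate of random errors below $1/2$ to the pattern, up to an error fraction of order $e^{-c/\sqrt\gamma}$. At $K\le cN^{P-1}/\log N$, each pattern is the unique ground state of a Hamming ball of macroscopic radius. At $K\le cN^{P-1}/\log^2N$, recall is exact and can be learned in polynomial time from the patterns alone. The order $N^{P-1}$ is optimal, and the exponent drops in the worst case if the entropy is only $N^{1-\epsilon}$. When the conditional bias of each entry is at most $b<1$, we also obtain macroscopic basins of attraction, with the factor $(1-b^2)^P$ recently predicted for independent entries.
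\end{abstract}

\section{Introduction}

An associative memory encodes a list of patterns in the couplings of a spin system, so that each pattern can be recovered from a corrupted copy. The pairwise model of Hopfield \cite{Hopfield} does this for a number of patterns proportional to the number $N$ of neurons \cite{AGS}. Interactions of order $P$ raise this number to the order $N^{P-1}$ \cite{Baldi,Gardner,KH}. Rigorous versions of this statement give energy barriers at $K=\gamma N^{P-1}$ \cite{Newman} and error-free retrieval at $K$ of order $N^{P-1}/\log N$ \cite{Demircigil}.

These results concern patterns made of independent fair signs, and the Hebbian rule is very sensitive to this assumption. Even a common bias $b$ gives distinct patterns overlaps of order one. For pairwise networks the remedy is to recenter the entries and control the mean activity \cite{AGS87,TF}. Albanese, Alessandrelli and Carella \cite{AAC} have recently brought this remedy to dense networks. Their signal-to-noise and replica symmetric computations predict that the scaling $N^{P-1}$ survives, with a prefactor $(1-b^2)^P$.

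Bias is only the simplest kind of structure. Other kinds have been treated one ensemble at a time: Markov chains \cite{Lowe}, spatially correlated patterns \cite{DeMarzo}, random features \cite{Negri}, sparse patterns \cite{LV}, and further correlated models \cite{Stojnic,CK}. The behaviour of dense memories on general correlated data is described as open in \cite{BF}. The question behind all these works is which property of the data is responsible for the dense capacity.

\medskip
In this paper we show that extensive entropy suffices. Suppose that the patterns are independent and that none of their laws gives any configuration a probability above $2^{-sN}$, for some fixed $s>0$. Nothing else is assumed about the laws, which may differ from pattern to pattern. For a network of order $P\ge3$, with symmetric couplings and no self-couplings, we prove the following.
\begin{itemize}
\item At a small finite load $\gamma=K/N^{P-1}$, the patterns are recalled in one step from very noisy cues, up to a small fraction of errors (Theorem~\ref{thm:recall}). They lie in disjoint wells with extensive barriers (Theorem~\ref{thm:wells}).
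\item At loads $c/\log N$ and $c/\log^2N$, respectively, storage and recall are exact. Exact recall can be learned in polynomial time without knowing the laws (Corollary~\ref{cor:learn}).
\item No network improves on the order $N^{P-1}$ for biased patterns, and entropy $N^{1-\epsilon}$ does not guarantee this order (Proposition~\ref{prop:upper}).
\end{itemize}
The hypothesis covers Gibbs measures with bounded local fields at any temperature, the uniform measure on any exponentially large set, and any data set observed through a small rate of independent bit flips. In the first and last of these cases the conditional biases are bounded away from $\pm1$. Under that extra condition, the rule of \cite{AAC} with $b$ replaced by the conditional bias has macroscopic basins of attraction and the same factor $(1-b^2)^P$ (Theorem~\ref{thm:sv}).

The construction starts from the recentering in \cite{AAC}, which we read as the subtraction of a prediction. Prediction errors are sub-Gaussian under every law, and they have a macroscopic overlap with every improbable pattern. They can therefore serve as an address for the pattern. Several other ingredients have precedents. Prediction errors drive learning in predictive coding memories \cite{Tang}. Our quadratic term is a population version of the regularized projection rule \cite{KS,Dreaming}, and we subtract a mean in the spirit of unlearning \cite{HFP}. The union bounds over shells follow the strategy of Newman \cite{Newman} and of Koml\'os and Paturi \cite{KP}.

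The closest result of comparable generality that we know is due to Anari et al.\ \cite{Anari}. They prove linear independence of $(cN)^\ell$ tensor products of order $\ell$, with an inverse polynomial least singular value, when every coordinate is unpredictable given the others. This gives interpolation, but it does not give a Hamiltonian or macroscopic error correction. To our knowledge, the capacity order $N^{P-1}$ has not previously been obtained from an entropy assumption alone.

\medskip
Section~\ref{sec:gen} defines the model and the learning rule. Section~\ref{sec:snr} contains the signal-to-noise analysis and its consequences. Section~\ref{sec:wells} studies the energy landscape and the basins of attraction. The longer computations are in the appendices.

\section{Generalities}\label{sec:gen}

Let $\Omega=\{-1,+1\}^N$, with Hamming distance $d$, and fix $P\ge3$. A \emph{network of order $P$} is a polynomial $H:\Omega\to\mathbb R$ of degree at most $P$. Write $\sigma^{i\to t}$ for $\sigma$ with its $i$-th entry replaced by $t$. The local field is
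\begin{equation}\label{eq:field}
\hat h_i(\sigma)=\tfrac12\big[H(\sigma^{i\to-1})-H(\sigma^{i\to+1})\big],
\end{equation}
which does not depend on $\sigma_i$. The synchronous zero-temperature dynamics is $\sigma\mapsto\operatorname{sign}\hat h(\sigma)$. A vanishing field is always counted as an error.

For independent entries of mean $b$, the Hamiltonian of \cite{AAC} is
\begin{equation}\label{eq:AAC}
-\frac1{N^{P-1}}\sum_{\mu=1}^K\ \sum_{|S|=P}\ \prod_{i\in S}\zeta_i^\mu\sigma_i+\frac g{2N}\Big(\sum_i\sigma_i-Nb\Big)^2,
\qquad \zeta_i^\mu=\frac{\xi_i^\mu-b}{\sqrt{1-b^2}}.
\end{equation}
We assume only that $\xi^1,\dots,\xi^K$ are independent, with \emph{arbitrary} laws $\pi_1,\dots,\pi_K$ on $\Omega$. Conditional independence given a latent variable, as in hierarchical ensembles, is covered by conditioning on it. Fix $s\in(0,1]$ and call $\xi^\mu$ \emph{surprising} if
\begin{equation}
\pi_\mu(\xi^\mu)\le2^{-sN}.
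\end{equation}
Our main theorems apply to the surprising patterns, whatever the others may be. If every $\pi_\mu$ has min-entropy at least $sN$, that is $\max_x\pi_\mu(x)\le2^{-sN}$, then all patterns are surprising.

A \emph{cue of quality $r$} for $\xi^\mu$ is obtained by flipping each entry independently with probability $(1-r)/2$. We fix $r_0\in(0,1]$ and take $r\in[r_0,1]$. The load is $\gamma=K/N^{P-1}$. The rule has a parameter $\tau$, and we assume
\begin{equation}\label{eq:standing}
\tau_0\le\tau\le\sqrt N,\qquad \tau\gamma\le1,\qquad N\ge C.
\end{equation}
Unless stated otherwise, $\tau_0,\rho,c,C$ and the constants in $O(\cdot)$ are positive and depend only on $P,s,r_0$. In particular they do not depend on the laws. The values of $c$ and $C$ may change from line to line. We fix $\kappa\in(0,1/4)$ such that $\sum_{k\le2\kappa N}\binom Nk\le2^{sN/4}$ for all $N$, and we take $\tau_0\ge4/\kappa^2$.

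\paragraph{Collective directions.}
Split the neurons into $L=\lceil4/s\rceil$ blocks, each of size at most $sN/4+1$. For a block $B$, let $u_B$ be the vector $u$ with the entries outside $B$ set to zero. Define the block diagonal matrices
\begin{equation}
\Sigma=\frac1K\sum_{\mu,B}\E\big[\xi^\mu_B(\xi_B^\mu)^{\mathsf T}\big],\qquad W=(I+\Sigma/\tau)^{-1},\qquad Q=I-W .
\end{equation}
We write $|u|$ for the Euclidean norm and $e_i$ for the coordinate vectors, and we set
\[
\ip uv=u\cdot Wv,\qquad\|u\|^2=\ip uu .
\]
This norm discounts the directions in which many neurons move together. The matrix $\Sigma$ is positive semidefinite with unit diagonal. Diagonalizing it gives $W^2\preceq W\preceq I$, $Q^2\preceq Q\preceq\Sigma/\tau$ and $W\Sigma W\preceq\tau W$. Hence
\begin{gather}
|Wu|\le\|u\|\le|u|,\qquad |Qe_i|^2\le Q_{ii}\le1/\tau,\qquad (W^{-1})_{ii}\le2,\label{eq:W}\\
\sum_\mu\E\ip{\xi^\mu_B}{u}^2\le\tau K\|u\|^2\quad\text{for every block }B.\label{eq:cov}
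\end{gather}

\paragraph{Prediction errors.}
For each pattern and each block, reveal that block first and then the other entries in order. The recentered entries are
\begin{equation}
\eta_i^{\mu,B}=\xi_i^\mu-\E\big[\xi_i^\mu\,\big|\,\xi_B^\mu,\ \xi_1^\mu,\dots,\xi_{i-1}^\mu\big].
\end{equation}
They vanish on $B$. They are martingale differences, each conditionally confined to an interval of length $2$, so Hoeffding's lemma gives
\begin{equation}\label{eq:subg}
\E\big[e^{u\cdot\eta^{\mu,B}}\,\big|\,\xi^\mu_B\big]\le e^{|u|^2/2},\qquad u\in\mathbb R^N .
\end{equation}
The corresponding Mattis magnetization is the linear form
\begin{equation}
m_{\mu,B}(u)=\frac{\ip{\eta^{\mu,B}}{u}}{\max\{\ip{\eta^{\mu,B}}{\xi^\mu},\,\kappa N\}} .
\end{equation}
By \eqref{eq:W}, \eqref{eq:subg} and $|\eta^{\mu,B}|\le2\sqrt N$, for each fixed $u$ and $q>0$,
\begin{equation}\label{eq:m}
\Prob\Big(|m_{\mu,B}(u)|>\frac{\sqrt{2q}\,\|u\|}{\kappa N}\ \Big|\ \xi_B^\mu\Big)\le2e^{-q},
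\qquad\text{and always}\quad |m_{\mu,B}(u)|\le\frac{2\|u\|}{\kappa\sqrt N}.
\end{equation}

\paragraph{The Hamiltonian.}
Let
\begin{equation}\label{eq:Psi}
\Psi^{\mu,B}(\sigma)=\ip{\xi_B^\mu}{\sigma}\,m_{\mu,B}(\sigma)^{P-1}-\frac{P-1}{P}\,\|\xi_B^\mu\|^2\,m_{\mu,B}(\sigma)^P,
\qquad \Psi^\mu=\sum_B\Psi^{\mu,B}.
\end{equation}
For a gain $g\in[0,1]$, our network of order $P$ is
\begin{equation}\label{eq:H}
H_g(\sigma)=-\sum_{\mu=1}^K\big[\Psi^\mu(\sigma)-\E\Psi^\mu(\sigma)\big]+\frac g2\|\sigma\|^2 ,
\end{equation}
where $\E$ averages over $\xi^\mu$ at fixed $\sigma$.

The first term of \eqref{eq:Psi} writes the block $\xi^\mu_B$ at the address $\eta^{\mu,B}$. A pure power of the magnetization would not do, because a neuron that is determined by earlier ones has no prediction error and would get no signal of its own. The second term makes the gradient of $\Psi^\mu$ at $\xi^\mu$ exactly $W\xi^\mu$ when all the magnetizations equal one. Since the couplings are symmetric, the stored blocks also act back on the addresses as noise, and $W$ limits this noise through \eqref{eq:cov}. The part $Q\xi^\mu$ of the signal that $W$ removes is restored by the quadratic term, which takes the place of the activity term in \eqref{eq:AAC}.

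\section{Signal-to-noise analysis}\label{sec:snr}

Let $\sigma$ be a cue of quality $r$ for $\xi^\mu$, let $\hat h$ be the field of $H_g$, and put
\[
p_{\mu,i}=\Prob\big(\xi^\mu\text{ is surprising and }\xi_i^\mu\hat h_i(\sigma)\le0\big).
\]

\begin{theorem}[Recall]\label{thm:recall}
Assume \eqref{eq:standing}. For all laws $\pi_1,\dots,\pi_K$ and every neuron $i$, the following hold.
\begin{enumerate}
\item[(a)] If $g=r^{P-2}$, then for every $\mu$,
\[
p_{\mu,i}\le C\big(e^{-c\tau}+e^{-c/(\tau\gamma)}\big).
\]
If $g=r=1$, the term $e^{-c\tau}$ can be replaced by $e^{-c\sqrt N}$.
\item[(b)] For any $g\in[0,1]$,
\[
\frac1K\sum_\mu p_{\mu,i}\le C\big(e^{-c\tau}+e^{-c/(\tau\gamma)}+(g-r^{P-2})^2\big).
\]
\end{enumerate}
\end{theorem}

Suppose that all patterns are surprising. At a fixed small load, the choice $\tau=\gamma^{-1/2}$ leaves an expected error fraction of at most $Ce^{-c/\sqrt\gamma}$ after one update, even from a cue with $49\%$ of errors. For any given $A$, a large multiple $\tau$ of $\log N$ and a small multiple $\gamma$ of $1/\log^2N$ give $p_{\mu,i}\le N^{-A}$, so all patterns are recalled exactly. By (b), the single Hamiltonian $H_1$ turns a small error rate $p$ into $O(p^2)$, up to the two exponential terms.

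To prove the theorem we single out one pattern and write
\begin{equation}\label{eq:split}
H_g=\frac g2\|\cdot\|^2-\Psi^\mu-\cN^\mu,\qquad \cN^\mu=\sum_{\nu\ne\mu}\Psi^\nu-\sum_\nu\E\Psi^\nu .
\end{equation}
The cross-talk $\cN^\mu$ is independent of $\xi^\mu$.

\paragraph{Signal contribution.}
Let $G_\mu$ be the event that $\ip{\eta^{\mu,B}}{\xi^\mu}\ge\kappa N$ for every block $B$. On this event $m_{\mu,B}(\xi^\mu)=1$ for every $B$. Entropy enters only through the next lemma.

\begin{lemma}\label{lem:signal}
The probability that $\xi^\mu$ is surprising and $G_\mu$ fails is at most $Ce^{-cN}$.
\end{lemma}

\begin{proof}
Fix $B$ and drop the superscripts. For $i\notin B$, guess $\xi_i$ by the sign of its conditional mean, choosing $+1$ in case of a tie. We always have $\eta_i\xi_i\ge0$, and $\eta_i\xi_i\ge1$ when the guess is wrong. So $\eta\cdot\xi$ is at least the number of wrong guesses.

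A configuration in the support of $\pi_\mu$ is determined by its restriction to $B$ and by the set of wrong guesses. Hence at most $2^{sN/4+1}\,2^{sN/4}$ of these configurations satisfy $\eta\cdot\xi\le2\kappa N$. The surprising ones among them have total probability at most $2^{1-sN/2}$.

Next let $z$ be an independent standard Gaussian vector. By \eqref{eq:subg}, $0\preceq Q\preceq I$ and \eqref{eq:W},
\[
\E e^{|Q\eta|^2/4}=\E e^{Qz\cdot\eta/\sqrt2}\le\E e^{|Qz|^2/4}=\det(I-Q^2/2)^{-1/2}\le e^{\operatorname{tr}Q^2/2}\le e^{N/(2\tau)} .
\]
Since $\tau\ge4/\kappa^2$, Markov's inequality gives $\Prob(|Q\eta|>\kappa\sqrt N)\le e^{-\kappa^2N/8}$. Outside the two exceptional events,
\[
\ip\eta\xi=\eta\cdot\xi-Q\eta\cdot\xi\ge\kappa N.
\]
A union bound over the $L$ blocks concludes the proof.
\end{proof}

\paragraph{Noise contribution.}
The increments of the cross-talk obey a bound that is uniform over all laws. The proof is in Appendix~\ref{app:noise}.

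\begin{lemma}\label{lem:noise}
For every $\mu$, all fixed $x,y\in\Omega$ and every $q\ge1$, with probability at least $1-e^{-q}$,
\begin{equation}\label{eq:noise}
|\cN^\mu(x)-\cN^\mu(y)|\le C\|x-y\|\Big(\sqrt{\tau\gamma q}+\frac q{\sqrt N}\Big).
\end{equation}
\end{lemma}

\paragraph{One-step recall.}
\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Condition on a value $\xi$ of $\xi^\mu$ for which $G_\mu$ holds, and let $q\ge1$. By \eqref{eq:field} and \eqref{eq:split},
\begin{equation}\label{eq:three}
\hat h_i(\sigma)=\frac12\int_{-1}^1\partial_i\Psi^\mu(\sigma^{i\to t})\,dt+g\sum_{k\ne i}Q_{ik}\sigma_k+\frac12\big[\cN^\mu(\sigma^{i\to1})-\cN^\mu(\sigma^{i\to-1})\big].
\end{equation}
The cue is independent of $\cN^\mu$. By Lemma~\ref{lem:noise}, the last term is $O(\sqrt{\tau\gamma q}+q/\sqrt N)$ with probability at least $1-e^{-q}$.

The vector $w=\sigma-r\xi$ has independent, centered, bounded entries. Apply Hoeffding's inequality to its scalar products with $W\xi_B$, $W\eta^{\mu,B}$ and $Qe_i$. With probability at least $1-Ce^{-q}$, for all $B$,
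\begin{equation}\label{eq:w}
|\ip{\xi_B}{w}|\le C\sqrt{Nq},\qquad |m_{\mu,B}(w)|\le C\sqrt{q/N},\qquad |(Qw)_i|\le C\sqrt{q/\tau}.
\end{equation}
As $Q_{ii}\le1/\tau$, the middle term of \eqref{eq:three} equals $gr(Q\xi)_i+O(\sqrt{q/\tau})$.

For the first term, fix $B$, write $m=m_{\mu,B}$, and put $x=\sigma^{i\to t}=r\xi+w'$. The vector $w'$ differs from $w$ by at most $2$ in one coordinate, so it also satisfies the first two bounds in \eqref{eq:w}. Differentiating \eqref{eq:Psi} gives
\[
\partial_i\Psi^{\mu,B}(x)=\ip{\xi_B}{e_i}\,m(x)^{P-1}+(P-1)\,m(x)^{P-2}\,m(e_i)\big[\ip{\xi_B}{x}-\|\xi_B\|^2m(x)\big].
\]
We have $m(x)=r+m(w')$ and $|m(x)|\le2/\kappa$. Since $W$ is block diagonal, $\ip{\xi_B}{\xi}=\|\xi_B\|^2$. The square bracket therefore equals $\ip{\xi_B}{w'}-\|\xi_B\|^2m(w')=O(\sqrt{Nq})$. Moreover $|(Wu)_i|\le|u_i|+|u|/\sqrt\tau$ by \eqref{eq:W}, so
\[
|\ip{\xi_B}{e_i}|+N|m(e_i)|\le C\sqrt{N/\tau}.
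\]
It follows that $\partial_i\Psi^{\mu,B}(x)=r^{P-1}(W\xi_B)_i+O(\sqrt{q/\tau})$, uniformly in $t$.

Sum over the blocks and use $W+Q=I$. With probability at least $1-Ce^{-q}$,
\begin{equation}\label{eq:fieldfinal}
\hat h_i(\sigma)=r^{P-1}\xi_i+r\,(g-r^{P-2})\,(Q\xi)_i+O\Big(\sqrt{q/\tau}+\sqrt{\tau\gamma q}+q/\sqrt N\Big).
\end{equation}
Take $q=c_1\min\{\tau,1/(\tau\gamma)\}$ with $c_1$ small. We may assume $q\ge1$, since otherwise the claimed bounds are trivial. As $\tau\le\sqrt N$, the remainder in \eqref{eq:fieldfinal} is below $r_0^{P-1}/2$. Together with Lemma~\ref{lem:signal}, this proves the first assertion of (a).

If $r=1$, then $w=0$, and the term $\sqrt{q/\tau}$ can be replaced by $\tau^{-1/2}$, which is small once $\tau_0$ is large. We then take $q=c_1\min\{\sqrt N,1/(\tau\gamma)\}$.

For (b), an error in \eqref{eq:fieldfinal} requires $|g-r^{P-2}|\,|(Q\xi)_i|\ge r_0^{P-1}/2$. The vector $Qe_i$ is supported in one block, and $Q\Sigma Q\preceq\Sigma$, so
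\[
\frac1K\sum_\mu\E(Q\xi^\mu)_i^2=(Q\Sigma Q)_{ii}\le1 .
\]
Chebyshev's inequality gives the claim.
\end{proof}

\paragraph{Optimality of the scaling.}
Separation between the patterns cannot replace entropy, as the classical parity obstruction \cite{MP} shows. Take $P$ large groups of neurons, each carrying a common sign, and let neuron $N$ carry the product of these signs. The resulting $2^P$ patterns are at macroscopic distance from each other. Yet $\hat h_N$ has degree at most $P-1$ in the signs, so $\sum_\mu\xi_N^\mu\hat h_N(\xi^\mu)=0$, and no network stabilizes them all. The next bound is a counting argument in the manner of Cover \cite{Cover}. It is proved in Appendix~\ref{app:vc}.

\begin{proposition}\label{prop:upper}
Let $n\le N$ and $b<1$. Suppose that $\xi_i^\mu=1$ for $i>n$, and that $|\E[\xi_i^\mu\mid\xi_k^\mu,\,k\ne i]|\le b$ for $i\le n$. There is $C_b$, depending only on $b$, such that for $K\ge C_bn^{P-1}$ the following holds with probability at least $1-ne^{-(1-b)K/32}$. For every network of order $P$ and every $i\le n$, at least $(1-b)K/4$ patterns satisfy $\xi_i^\mu\hat h_i(\xi^\mu)\le0$.
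\end{proposition}

With $n=N$, the order $N^{P-1}$ in Theorem~\ref{thm:recall} cannot be improved for any such ensemble, including that of \cite{AAC}. With $b=0$ and $n=\lfloor N^{1-\epsilon}\rfloor$, we obtain a law of min-entropy $n$ for which only $O(N^{(1-\epsilon)(P-1)})$ patterns can be stable.

\paragraph{Learning from the patterns alone.}
The Hamiltonian \eqref{eq:H} depends on the laws. Its existence implies that training with noise \cite{GSW}, which does not use them, also succeeds. The proof is in Appendix~\ref{app:vc}.

\begin{corollary}\label{cor:learn}
Suppose that every $\pi_\mu$ has min-entropy at least $sN$ and that $K\le cN^{P-1}/\log^2N$. Draw $N^{2P+1}$ independent pairs $(\mu,\sigma)$, with $\mu$ uniform and $\sigma$ a cue of quality $r$ for $\xi^\mu$. Consider the linear program, in the couplings of a network of order $P$, that requires $\xi_i^\mu\hat h_i(\sigma)\ge1$ for all these pairs and all $i$. With probability at least $1-2/N$, the program is feasible and every solution has the following property: for each $\mu$, one update maps a fresh cue of quality $r$ exactly to $\xi^\mu$ with probability at least $1-1/N$.
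\end{corollary}

\section{Energy landscape and basins of attraction}\label{sec:wells}

We now set $g=1$ and pass from single fields to the shape of the energy around the patterns. Define the wells
\[
U_\mu=\{\sigma\in\Omega:\|\sigma-\xi^\mu\|^2\le\rho N\}.
\]
By \eqref{eq:W}, $U_\mu$ contains the Hamming ball of radius $\rho N/4$ around $\xi^\mu$.

\begin{theorem}[Wells]\label{thm:wells}
Assume \eqref{eq:standing} and put $\varepsilon=e^{-c/(\tau\gamma)}$. For all laws $\pi_1,\dots,\pi_K$, the following hold simultaneously with probability at least $1-1/N$.
\begin{enumerate}
\item[(a)] For every surprising $\xi^\mu$ and every $\sigma\in U_\mu$ with $\|\sigma-\xi^\mu\|^2\ge\varepsilon N$,
\begin{equation}\label{eq:growth}
H_1(\sigma)-H_1(\xi^\mu)\ge\tfrac14\|\sigma-\xi^\mu\|^2 .
\end{equation}
\item[(b)] The wells of the surprising patterns are pairwise disjoint, and $\max H_1-\min H_1\le CN$.
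\item[(c)] If $\tau\gamma\le c/\log N$, every surprising $\xi^\mu$ is the unique minimizer of $H_1$ on $U_\mu$.
\end{enumerate}
\end{theorem}

Here one can take $\tau=\tau_0$. Then (a) applies at a finite load and (c) at $K\le cN^{P-1}/\log N$. These are the classical scalings for independent fair signs.

A spin flip changes $\|\sigma-\xi^\mu\|$ by at most $2$. So if $\varepsilon\le\rho/2$, every path of single flips from $\xi^\mu$ to the complement of $U_\mu$ climbs by at least $\rho N/8$. By (b), this is a fixed fraction of the whole energy range. By reversibility, sequential Glauber dynamics at inverse temperature $\beta$ started at $\xi^\mu$ leaves $U_\mu$ within $T$ steps with probability at most $T\,2^Ne^{-\beta\rho N/8}$.

\paragraph{Counting the excitations.}
The difficulty is that the norm $\|\cdot\|$ can be nearly degenerate: flipping a macroscopic group of neurons may have norm of order one. We show that cheap excitations are nevertheless few. Put
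\[
\phi(x)=x\log(eN/x),
\]
which is increasing on $(0,N]$ and at least $\log N$ on $[1,N]$. We use \v Sid\'ak's inequality \cite{Sidak}: a centered Gaussian vector $Z$ satisfies $\Prob(\max_i|Z_i|<1)\ge\prod_i\Prob(|Z_i|<1)$. The shift argument below is the one used for the dual Sudakov inequality \cite{LT}.

\begin{lemma}\label{lem:count}
Every nonzero $\delta\in(2\mathbb Z)^N$ has $\|\delta\|^2\ge2$. For $1\le x\le N$,
\[
\#\{\delta\in(2\mathbb Z)^N:\|\delta\|^2\le x\}\le e^{3\phi(x)} .
\]
\end{lemma}

\begin{proof}
If $\delta_i\ne0$, then $4\le\ip{W^{-1}e_i}{\delta}^2\le(W^{-1})_{ii}\|\delta\|^2\le2\|\delta\|^2$.

Let $\lambda=4\log(eN/x)$, let $Z$ be centered Gaussian with covariance $(\lambda W)^{-1}$, and let $D=(-1,1)^N$. Each $Z_i$ has variance at most $2/\lambda$, so $\Prob(|Z_i|\ge1)\le e^{-\lambda/4}=x/(eN)$. \v Sid\'ak's inequality gives $\Prob(Z\in D)\ge e^{-x}$. Since $D$ is symmetric,
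\[
\Prob(Z\in D+\delta)=e^{-\lambda\|\delta\|^2/2}\,\E\big[\cosh(\lambda\ip\delta Z);\,Z\in D\big]\ge e^{-\lambda\|\delta\|^2/2-x}.
\]
The sets $D+\delta$ are disjoint. The number of $\delta$ with $\|\delta\|^2\le x$ is therefore at most $e^{\lambda x/2+x}\le e^{3\phi(x)}$.
\end{proof}

\paragraph{Growth of the energy.}
\begin{proof}[Proof of Theorem~\ref{thm:wells}]
For $\delta\in(2\mathbb Z)^N$ with $0<\|\delta\|^2\le N$, put $q_\delta=2(P+5)\phi(\|\delta\|^2)$. If $n=\lceil\|\delta\|^2\rceil$, then $q_\delta\ge(P+5)\phi(n)$. By Lemma~\ref{lem:count},
\[
\sum_\delta e^{-q_\delta}\le\sum_{n=1}^Ne^{-(P+2)\phi(n)}\le N^{-P-1}.
\]
Recall that $K\le N^{P-1}$. We apply Lemma~\ref{lem:signal}, the tail bound \eqref{eq:m}, and Lemma~\ref{lem:noise} conditionally on $\xi^\mu$. With probability at least $1-CN^{-2}$, the following hold for all $\mu$, $B$ and $\delta$:
\begin{itemize}
\item $G_\mu$ occurs if $\xi^\mu$ is surprising;
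\item $|m_{\mu,B}(\delta)|\le C\sqrt{q_\delta}\,\|\delta\|/N$;
\item if $\xi^\mu+\delta\in\Omega$, then \eqref{eq:noise} holds for the pair $\xi^\mu+\delta,\ \xi^\mu$ with $q=q_\delta$.
\end{itemize}

Fix a surprising $\xi=\xi^\mu$ and a configuration $\sigma=\xi+\delta$ with $\|\delta\|^2=xN$ and $0<x\le\rho$. For a block $B$, put $t=m_{\mu,B}(\delta)$. Then $|t|\le Cx\sqrt{\log(e/x)}\le1$ for small $\rho$, and $m_{\mu,B}(\sigma)=1+t$. From \eqref{eq:Psi},
\[
\Psi^{\mu,B}(\sigma)-\Psi^{\mu,B}(\xi)=\ip{\xi_B}{\delta}(1+t)^{P-1}+\|\xi_B\|^2\Big[(1+t)^{P-1}-\frac{P-1}P(1+t)^P-\frac1P\Big].
\]
The bracket is nonpositive by the inequality of arithmetic and geometric means. Since $|\ip{\xi_B}\delta|\le\sqrt N\|\delta\|$, summing over the blocks gives
\[
\Psi^\mu(\sigma)-\Psi^\mu(\xi)\le\ip\xi\delta+C\|\delta\|^2\sqrt{x\log(e/x)} .
\]
The quadratic term of $H_1$ changes by $\ip\xi\delta+\frac12\|\delta\|^2$, so the linear terms cancel exactly. Adding the cross-talk, we find
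\[
H_1(\sigma)-H_1(\xi)\ge\|\delta\|^2\Big[\frac12-C\sqrt x\,\log(e/x)-C\sqrt{\tau\gamma\log(e/x)}\Big].
\]
Choose $\rho\le1/e$ so that the middle term is at most $1/8$ for all $x\le\rho$. If $x\ge\varepsilon$, then $\tau\gamma\log(e/x)\le2\tau\gamma\log(1/x)\le2c$, so the last term is at most $1/8$ for small $c$. This proves (a).

Under the hypothesis of (c) we have $\varepsilon N\le1$. By Lemma~\ref{lem:count}, inequality \eqref{eq:growth} then covers every $\sigma\in U_\mu$ other than $\xi^\mu$.

For (b), fix one block $B$. By independence and \eqref{eq:m}, with probability at least $1-2K^2e^{-\kappa^2N/8}$ we have $|m_{\mu,B}(\xi^\nu)|\le1/2$ for all $\nu\ne\mu$. On $G_\mu$ this gives $m_{\mu,B}(\xi^\mu-\xi^\nu)\ge1/2$, hence $\|\xi^\mu-\xi^\nu\|\ge\kappa\sqrt N/4$ by \eqref{eq:m}. The wells are thus disjoint if $\rho<\kappa^2/64$.

Finally, apply Lemma~\ref{lem:noise} with $\mu=1$ and $q=3N$ to all $4^N$ pairs of configurations. The oscillation of $\cN^1$ is at most $CN$ with probability at least $1-e^{-N}$. The other two terms of \eqref{eq:split} are $O(N)$ deterministically.
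\end{proof}

\paragraph{Conditionally biased patterns.}
When no entry is too predictable, a simpler rule gives attractors in the strongest sense. Let
\begin{equation}\label{eq:sv}
b_i^\mu=\E[\xi_i^\mu\mid\xi_1^\mu,\dots,\xi_{i-1}^\mu],\qquad\text{and suppose that }|b_i^\mu|\le b<1 .
\end{equation}
Such laws are the sources of Santha and Vazirani \cite{SV}. They include every Gibbs measure whose local fields, multiplied by the inverse temperature, are bounded by $\operatorname{artanh}b$. They also include arbitrary fixed strings with each bit flipped independently with probability $(1-b)/2$. We use the Hamiltonian \eqref{eq:AAC} with $g=0$ and
\begin{equation}\label{eq:zeta}
\zeta_i^\mu=\frac{\xi_i^\mu-b_i^\mu}{\sqrt{1-(b_i^\mu)^2}} .
\end{equation}

\begin{theorem}[Basins]\label{thm:sv}
There are $c=c(P)>0$ and $\rho=\rho(P,b)>0$ with the following property. Assume \eqref{eq:sv}, write $K=\alpha(1-b^2)^PN^{P-1}$, and suppose that $\varepsilon=e^{-c/\alpha}\le\rho$. For $N\ge N_0(P,b)$, with probability at least $1-1/N$, every $\mu$ and every $\sigma$ with $d(\sigma,\xi^\mu)\le\rho N$ satisfy
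\[
\#\{i:\xi_i^\mu\hat h_i(\sigma)\le0\}\le\max\big\{\tfrac12d(\sigma,\xi^\mu),\ \varepsilon N\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sv}. Each synchronous step halves the number of errors, even adversarial ones, until at most $\varepsilon N$ remain. If
\[
K\le\frac c2\,\frac{(1-b^2)^PN^{P-1}}{\log N},
\]
the dynamics reaches $\xi^\mu$ exactly within $\log_2N+1$ steps and stays there. The factor predicted in \cite{AAC} is thus a rigorous guarantee for every ensemble with conditional bias at most $b$. In particular, \emph{any} data set of this size becomes a set of attractors with macroscopic basins once its bits are flipped independently with probability $(1-b)/2$, a rate that can be fixed as small as we like.

\section{Conclusion}

We have shown that the capacity $N^{P-1}$ of dense associative memories does not rest on symmetry, independence or weak dependence of the entries of a pattern. Extensive entropy is sufficient, and the resulting order is optimal over this class of laws. The recentering and the quadratic term used for biased patterns both have counterparts for an arbitrary law. The first becomes a prediction error, and the second becomes a coupling along the directions of large variance.

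The results have limits. We have not optimized the constants, and we do not claim that the logarithms in the exact statements are necessary. For general laws, recall from strongly corrupted cues uses a gain matched to the cue, and at finite load the wells are described in the norm $\|\cdot\|$, which can be much weaker than the Hamming distance. We proved attraction from adversarial cues only under \eqref{eq:sv}.

Three questions seem natural. The first is whether entropy alone gives adversarial basins at a finite load. The second is whether min-entropy $k\ll N$ always allows about $k^{P-1}$ stable patterns, which would match Proposition~\ref{prop:upper}. The third is what happens for $P=2$, where our noise estimate does not apply.

\appendix

\section{Computation of the cross-talk bound}\label{app:noise}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. Let $X_\nu$ be independent, with $\sum_\nu\E X_\nu^2\le V$ and $\sum_\nu\E|X_\nu|^k\le\frac{k!}2VR^{k-2}$ for all integers $k\ge3$. Then
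\begin{equation}\label{eq:bern}
\Prob\Big(\Big|\sum_\nu(X_\nu-\E X_\nu)\Big|>\sqrt{2Vq}+Rq\Big)\le2e^{-q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix a block $B$ and suppose that $\delta=x-y\ne0$. Put $X_\nu=\Psi^{\nu,B}(x)-\Psi^{\nu,B}(y)$. These variables are independent. For a given $\nu$, write $\theta=\xi_B^\nu$, $m=m_{\nu,B}$ and $\bar m=\max\{|m(x)|,|m(y)|\}$. By the mean value theorem and $\|\theta\|^2\le N$,
\begin{equation}\label{eq:Xnu}
|X_\nu|\le|\ip\theta\delta|\,\bar m^{P-1}+(P-1)\,|m(\delta)|\,\big(|\ip\theta y|\,\bar m^{P-2}+N\bar m^{P-1}\big).
\end{equation}

Let $k\ge2$ and $\bar k=\min\{k,N\}$. The two bounds in \eqref{eq:m} imply, for each fixed $u$,
\[
\E\big[|m(u)|^{Pk}\,\big|\,\theta\big]^{1/(Pk)}\le C\sqrt{\bar k}\,\|u\|/N .
\]
We use this for $u=x,y,\delta$, recalling that $\|x\|,\|y\|\le\sqrt N$. H\"older's inequality applied to \eqref{eq:Xnu} gives
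\begin{equation}\label{eq:mom}
\E\big[|X_\nu|^k\,\big|\,\theta\big]^{1/k}\le C\|\delta\|\Big(\frac{\bar k}N\Big)^{(P-1)/2}\big(a_\nu+\sqrt{\bar k}\big),
\qquad a_\nu=\frac{|\ip\theta\delta|}{\|\delta\|}+\frac{|\ip\theta y|}{\sqrt N}.
\end{equation}
Here $a_\nu\le2\sqrt N$ by the Cauchy--Schwarz inequality, and $\sum_\nu\E a_\nu^2\le4\tau K$ by \eqref{eq:cov}. The right side of \eqref{eq:mom} is bounded by each of
\[
A_k=C\|\delta\|\,k^{P/2}N^{-(P-1)/2}(1+a_\nu),\qquad A_k'=Ck\,\|\delta\|/\sqrt N .
\]
The second bound uses $P\ge3$, through $(\bar k/N)^{(P-1)/2}\le k/N$.

Thus $\E|X_\nu|^k\le\E[A_k^2]\,(A_k')^{k-2}$. Since $k^{k+P-2}\le C\,k!\,(2e)^{k-2}$, the hypotheses of \eqref{eq:bern} hold for the indices $\nu\ne\mu$ with
\[
V=C\tau\gamma\,\|\delta\|^2,\qquad R=C\|\delta\|/\sqrt N .
\]
The contribution of the block $B$ to $\cN^\mu(x)-\cN^\mu(y)$ is
\[
\sum_{\nu\ne\mu}(X_\nu-\E X_\nu)-\E X_\mu,
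\]
and $|\E X_\mu|\le A_2'\le C\|\delta\|/\sqrt N$. Apply \eqref{eq:bern} with $q+\log(2L)\le Cq$ in place of $q$, and sum over the $L$ blocks.
\end{proof}

\section{Computations for conditionally biased patterns}\label{app:sv}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
In this proof $C$ depends only on $P$, while $C'$ depends on $P$ and $b$. We take $c\le1$ and $\rho\le1/8$, so that $\varepsilon\le\rho$ implies $\alpha\le c$ and $K\le N^{P-1}$. Write $u_S=\prod_{j\in S}u_j$. The local field is $\hat h_i=\sum_\nu\hat h_i^\nu$, where
\[
\hat h_i^\nu(\sigma)=N^{1-P}\,\zeta_i^\nu\sum_{|S|=P-1,\ i\notin S}\zeta^\nu_S\,\sigma_S .
\]

\emph{Signal.} Let $a=\sqrt{(1-b)/(1+b)}$, so that $a\ge\frac12\sqrt{1-b^2}$. By \eqref{eq:zeta}, $\zeta_j^\mu\xi_j^\mu\in[a,1/a]$ for every $j$. Suppose that $\sigma$ has $\ell\le\rho N$ errors with respect to $\xi^\mu$. In the sum defining $\hat h_i^\mu(\sigma)$, at least $\binom{N-1-\ell}{P-1}$ sets avoid the errors, and each contributes at least $a^{P-1}$. At most $\ell N^{P-2}$ sets meet the errors, and each contributes at least $-a^{1-P}$. For small $\rho$ and large $N$,
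\begin{equation}\label{eq:svsignal}
\xi_i^\mu\,\hat h_i^\mu(\sigma)\ge h_0:=\frac{a^P}{2(P-1)!}\qquad\text{for all }i .
\end{equation}

\emph{Noise.} Condition on $\xi^\mu$, and fix $\sigma$ and a set $T$ of $t$ neurons. For $\nu\ne\mu$, put
\[
X_\nu=\sum_{i\in T}\xi_i^\mu\,\hat h_i^\nu(\sigma)=N^{1-P}\sum_{|S|=P}c_S\,\zeta_S^\nu .
\]
The coefficients satisfy $|c_S|\le P$, and at most $tN^{P-1}$ of them are nonzero. Given the earlier entries, $\zeta_j^\nu$ has mean zero and variance one. Integrating out the largest index first shows that the monomials $\zeta_S^\nu$ are orthonormal. Hence $\E X_\nu=0$ and
\[
\E X_\nu^2\le v^2:=P^2tN^{1-P},
\]
with no dependence on $b$.

For higher moments we use Rio's inequality \cite{Rio}: martingale differences $D_j$ satisfy
\[
\Big\|\sum_jD_j\Big\|_{L^k}^2\le(k-1)\sum_j\|D_j\|_{L^k}^2,\qquad k\ge2.
\]
Group the monomials by their largest index, use $|\zeta_j^\nu|\le1/a$, and induct on the degree. This gives $\|X_\nu\|_{L^k}\le(k/a^2)^{P/2}v$. Using this bound for $k\le N$, and $|X_\nu|\le C't$ for $k>N$, we also get $\|X_\nu\|_{L^k}\le C'k\sqrt{t/N}$ for all $k$. Therefore, for $k\ge3$,
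\[
\E|X_\nu|^k\le(k/a^2)^Pv^2\big(C'k\sqrt{t/N}\big)^{k-2}\le\frac{k!}2\,v^2R^{k-2},\qquad R=C'\sqrt{t/N},
\]
after enlarging $C'$. Apply \eqref{eq:bern} with $V=Kv^2$ and $q=(P+5)\phi(t)$. With probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:svnoise}
\frac1t\Big|\sum_{\nu\ne\mu}X_\nu\Big|\le C\sqrt{\gamma\log(eN/t)}+C'\sqrt{t/N}\,\log(eN/t).
\end{equation}
Suppose that $\varepsilon N<t\le2\rho N$. Then
\[
\gamma\log(eN/t)\le\alpha(1-b^2)^P(1+c/\alpha)\le2c\,(1-b^2)^P .
\]
The right side of \eqref{eq:svnoise} is therefore smaller than $h_0$ if $c=c(P)$ and $\rho=\rho(P,b)$ are small enough.

\emph{Union bound.} For each such $t$ there are at most $e^{3\phi(t)}$ pairs $(\sigma,T)$ with $|T|=t$ and $d(\sigma,\xi^\mu)\le2t$. So \eqref{eq:svnoise} holds for all these pairs, all such $t$ and all $\mu$, with probability at least $1-2N^{-2}$.

On this event, suppose that the conclusion fails for some $\mu$ and some $\sigma$ with $\ell\le\rho N$ errors. Then there is a set $T$ of
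\[
t=\lfloor\max\{\ell/2,\varepsilon N\}\rfloor+1
\]
neurons with $\xi_i^\mu\hat h_i(\sigma)\le0$. We have $\ell\le2t$ and $\varepsilon N<t\le2\rho N$. But \eqref{eq:svsignal} and \eqref{eq:svnoise} give $\sum_{i\in T}\xi_i^\mu\hat h_i(\sigma)>0$, a contradiction.
\end{proof}

\section{Upper bound and learning from examples}\label{app:vc}

We use two standard facts \cite{BEHW}. Let $f$ range over a linear space of real functions of dimension at most $D$. Then the sets $\{f\le0\}$ have Vapnik--Chervonenkis dimension at most $D$, and so:
\begin{enumerate}
\item[(i)] they cut out at most $(eK/D)^D$ subsets of any $K\ge D$ points;
\item[(ii)] with probability at least $1-p$, an i.i.d.\ sample of size $M\ge\max\{D,2\}$ meets every such set of measure greater than $C(D\log M+\log(1/p))/M$, where $C$ is an absolute constant.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
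Fix $i\le n$ and condition on all the entries $\xi_k^\mu$ with $k\ne i$. On the patterns, $\hat h_i$ is a polynomial of degree at most $P-1$ in $n-1$ signs, so it lies in a space of dimension at most $D=n^{P-1}$. Predict $\xi_i^\mu=+1$ if $\hat h_i(\xi^\mu)>0$, and $-1$ otherwise. A wrong prediction implies $\xi_i^\mu\hat h_i(\xi^\mu)\le0$.

By (i), all networks together produce at most $(eK/D)^D$ vectors of predictions. This is at most $e^{(1-b)K/32}$ when $K\ge C_bD$. For each vector, the $K$ predictions are wrong independently, each with probability at least $(1-b)/2$. By Chernoff's bound, fewer than $(1-b)K/4$ of them are wrong with probability at most $e^{-(1-b)K/16}$. A union bound over the vectors and over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Take $g=r^{P-2}$ and let $\tau$ be a large multiple of $\log N$. If the constant in the bound on $K$ is small, Theorem~\ref{thm:recall}(a) gives $p_{\mu,i}\le N^{-2P-3}$. The program has $N^{2P+2}$ constraints. With probability at least $1-1/N$, the fields of $H_g$ have the correct strict sign in all of them, and a multiple of $H_g$ is then feasible.

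Now condition on the patterns, so that the training pairs are i.i.d. For fixed $i$, the functions $(\mu,\sigma)\mapsto\xi_i^\mu\hat h_i(\sigma)$ form a linear space of dimension at most $N^{P-1}$. Apply (ii) with $p=N^{-2}$ to each $i$. With probability at least $1-1/N$, every feasible network errs at each neuron with probability at most $CN^{-P-2}\log N$, for a uniform $\mu$ and a fresh cue. For a specified $\mu$, the probability of any error is then at most
\[
KN\cdot CN^{-P-2}\log N\le1/N .\qedhere
\]
\end{proof}

\end{document}
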